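# CHOOSING THE DESIGN DOES NOT MAKE THE JONES–BARRON CLASS TRACTABLE

Claude

*Autonomous unpublished manuscript*

A function of $d$ variables whose Fourier transform has bounded mass can be estimated in $L_2(\mu)$, for any $\mu$ on the cube, from a number of observations nearly linear in $d$. The known estimators take time exponential in $d$. We ask whether this cost can be avoided when the observation points may be chosen freely. Under the learning with errors hypothesis, it cannot. No polynomial-time method has a worst-case risk noticeably below that of the zero estimator, even if it is given a sampler for $\mu$, selects its points adaptively anywhere in $\mathbf R^d$, and observes with noise as small as $\exp(-d^{\kappa})$.

Two applications are given: to finite sums of harmonics or neurons, and to periodic functions of one variable.

*Key words and phrases.* Functional aggregation, Jones–Barron class, sequential design, computational lower bounds, lattices.

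## 1. Introduction.

Let $\mathscr B_d(\Omega)$ be the class of real functions

$$f(x)=\int e^{i\omega^Tx}F(d\omega),\qquad \int|F(d\omega)|\le1,\qquad \int|\omega|^2|F(d\omega)|\le\Omega^2, \tag{1}$$

on $\mathbf R^d$. An unknown member of this class is to be restored from the data

$$y_t=f(x_t)+\sigma\xi_t,\qquad t=1,\dots,N, \tag{2}$$

where the $\xi_t$ are independent standard normal variables. The risk of an estimator $\hat f$ is $E\|\hat f-f\|_{2,\mu}^2$, where $\mu$ is a distribution on $[0,1]^d$.

Such classes go back to Jones [12] and Barron [4]. They are a standard example of a nonparametric model free of the curse of dimensionality. For $x_t$ drawn from $\mu$, Juditsky and Nemirovski [13] aggregate a net of $M=(d\Omega N)^{O(d)}$ harmonics and obtain the risk

$$O\Big((1+\sigma)\sqrt{N^{-1}\ln M}\Big).$$

This bound holds for *every* $\mu$, and it depends on the mass of $F$, not on the number of harmonics in $f$. The algorithm, however, performs about $MN$ operations. Can both features be kept at a cost polynomial in $d$?

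For a random design there are known obstacles [14, 22], already for a single harmonic. But a single harmonic is easy to find if one can choose the $x_t$. More generally, chosen points make any function with a bounded sum of absolute Fourier coefficients recoverable in polynomial time under the uniform measure on a finite abelian group [11, 15, 2]. They also give efficient algorithms for networks and multi-index models under the Gaussian measure [7, 8]. Liu [16] recovers a sum of ridge functions with separated directions from accurate evaluations, uniformly on a ball and hence for every $\mu$ on it, in time polynomial in the number of terms. All this suggests that the exponential cost is due to passive observation, and leads to the following problem.

DESIGNED RECOVERY PROBLEM. A method is given a Boolean circuit which samples $\mu$. It chooses rational points $x_t\in\mathbf R^d$ one after another, using the earlier observations (2). It then outputs an estimator $\hat f$, which must be evaluated without further observations. The *cost* of the method is the number of bit operations needed to build $\hat f$ and to evaluate it at one point, including those spent on reading digits of the $y_t$. The method may be randomized and may depend on $d$ and $\sigma$ in an arbitrary way. The goal is a small risk at a cost polynomial in $d$ and $\Omega$.

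We use the basic hypothesis of lattice cryptography. A sequence is *negligible* if it is $O(n^{-a})$ for every $a$.

**(LWE)** *Let $m=m(n)$ and $Q=Q(n)$ be polynomially bounded. Let $A\in\mathbf Z_Q^{m\times n}$ and $s\in\mathbf Z_Q^n$ be uniform, and let $e$ have independent rounded $\mathscr N(0,n)$ entries. Circuits of polynomial size distinguish $(A,As+e)$ from a uniform pair only with negligible advantage.*

This follows from the worst-case hardness of approximating the length of the shortest vector of a lattice within polynomial factors [21, 5].

Our main result is as follows.

**THEOREM 1.1.** *Assume* (LWE). *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\exp(-d^\kappa)\le\sigma=\sigma_d\le1$, and consider any method whose cost is polynomial in $d$. For all large enough $d$ there exist*

(i) *a function $f\in\mathscr B_d(7\sqrt d)$,*

(ii) *a distribution $\mu$ on $\{0,1\}^d$, sampled by a circuit with at most $d^2$ gates,*

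*such that*

$$E\|\hat f-f\|_{2,\mu}^2\ge1-d^{-\kappa}. \tag{3}$$

*Moreover, $f$ can be taken to be a characteristic function vanishing outside $[-d^2,d^2]^d$.*

The estimator $\hat f=0$ has risk at most 1. Thus, in the worst case, an efficient method gains essentially nothing from its experiments. On the same instances, aggregation reaches any fixed accuracy from $O(d\ln d)$ passive observations.

The closest earlier lower bounds for chosen points concern other models. Angluin and Kharitonov [3] make queries useless by letting the target verify a digital signature. This needs a class able to discard all uncertified inputs, for instance by a final threshold. Feldman [10] treats the misspecified case, where the responses outside the support of $\mu$ are arbitrary. The query lower bound of [6] is for deeper networks. In Theorem 1.1 the model (1) is correct on the whole of $\mathbf R^d$, and the real values of $f$ are observed.

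Here are two consequences, proved in Section 5.

EXAMPLE 1. *Finite sums.* Let $f$ be the average of $M$ cosines with unknown frequencies of moderate size. The number of observations needed to estimate $f$ does not grow with $M$. We show that a method of cost polynomial in $d$ needs at least of order $\sigma^2M$ observations, however it places them. A similar statement holds for networks with one hidden layer. So in a result such as [16], the number of terms cannot be replaced by their total weight.

EXAMPLE 2. *One variable.* Under the uniform measure on a cyclic group, recovery has a cost polynomial in the logarithm of the bandwidth [2]. We show that no such method exists for periodic functions under a general $\mu$.

Section 2 explains the construction and builds a function which hides a binary label. Section 3 builds a lattice whose short vectors can be decoded. The two are combined in Section 4 to prove Theorem 1.1. Section 5 contains the applications.

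Elements of $\mathbf Z_Q$ are represented in $(-Q/2,Q/2]$ when their size is measured. We use freely the following facts on abelian groups. Indicators of subgroups, autocorrelations, products of positive definite functions, and compositions of positive definite functions with homomorphisms are positive definite. A positive definite $g$ satisfies $|g|\le g(0)$.

## 2. Hard instances: hiding a label.

### 2.1. *The idea.*

A sum of bumps centered at the points of a sparse lattice can have a Fourier transform of mass about one, although evaluating it is a decoding problem. This observation is due to Aharonov and Regev [1]. Such a function is a natural candidate for a hard instance. But to draw a contradiction from a method which recovers it, we must answer that method's queries, and this is the same decoding problem.

Following Naor and Yung [17], we attach to each point of the design an encryption of its decoding and a proof that the encryption is correct. A holder of the secret key can then evaluate the function at every certified point. We would like to set $f=0$ at all other points, but the functions at our disposal do not allow it. If a real characteristic function is close to $\pm1$ at $x$ and $x'$, then it is close to $f(x)f(x')$ at $x+x'$.

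We therefore keep the short integer combinations of certified points and suppress everything else. For this we multiply by the indicator of a lattice and by a slowly decaying envelope. Neither factor increases the mass in (1). Section 3 supplies a lattice in which every short vector decodes to a short combination of certified points.

### 2.2. *The label.*

Let $n$ be large, let $m=n^2$, and let $Q$ be the power of two in $[n^5,2n^5)$. On $\mathbf Z_Q^m$ put

$$h=(Q/2,\dots,Q/2),\qquad \Delta(u)=\prod_{j=1}^m\big(1-8|u_j|/Q\big)_+ .$$

For $A\in\mathbf Z_Q^{m\times n}$ define

$$\Phi(u)=\sum_{s\in\mathbf Z_Q^n}\ \sum_{\tau\in\mathbf Z_2}(-1)^\tau\Delta(u-As-\tau h).$$

Call $A$ *regular* if $\|As+\tau h\|_\infty\ge Q/4$ for all $(s,\tau)\ne0$.

**LEMMA 2.1.** *A uniform $A$ is regular with probability at least $1-2^{-n}$. For regular $A$, the function $\Phi$ is positive definite, $\Phi(0)=1$, and*

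$$\Phi(As+\tau h+e)=(-1)^\tau\Delta(e)\qquad\text{whenever }\|e\|_\infty\le Q/8. \tag{4}$$

PROOF. For $s\ne0$, the coordinates of $As$ are independent and uniform on a nontrivial subgroup of $\mathbf Z_Q$. This subgroup is invariant under the shift by $Q/2$. Hence each coordinate of $As+\tau h$ falls in $(-Q/4,Q/4)$ with probability at most $1/2$. Since also $\|h\|_\infty=Q/2$, regularity fails with probability at most $2Q^n2^{-m}\le2^{-n}$.

The function $\Delta$ is a normalized autocorrelation of the indicator of a box, so its Fourier transform is nonnegative. Each Fourier coefficient of $\Phi$ equals that of $\Delta$ times the sum of a character over $\mathbf Z_Q^n\times\mathbf Z_2$. Such a sum is zero or positive, so $\Phi$ is positive definite.

At the point in (4), every term of $\Phi$ other than the one indexed by $(s,\tau)$ has an argument of norm at least $Q/8$, and vanishes. This gives (4), and in particular $\Phi(0)=1$. □

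### 2.3. *Certificates.*

We use two known consequences of (LWE). All algorithms below run in time polynomial in $n$, and all adversaries are circuits of polynomial size.

**(P)** *Noninteractive zero-knowledge proofs* [19]. For every NP relation there are a generator of a public reference string, a prover and a deterministic verifier, with three properties.

- Proofs made from a witness are accepted.
- Given the reference string, an adversary produces a false statement with an accepted proof only with negligible probability.
- There is a simulator which first produces a reference string, and later a proof of a given statement without using a witness. For true statements, even those chosen after the string is seen, adversaries distinguish the simulated string and proof from genuine ones only with negligible advantage.

**(E)** *Encryption secure against preliminary decryption queries* ([17], applied to (P) and to the scheme of [21] with truncated errors). There is a public-key encryption scheme, without decryption errors, with the following property. An adversary receives the public key and may have strings of its choice decrypted. It then names two messages of equal length, loses access to decryption, and receives an encryption of one of them. Its advantage in telling which is negligible.

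The *public data* are a uniform matrix $A$, a public key for (E), and a reference string for (P). We apply (P) to the statement about a pair $(u,\gamma)$ that

$$\gamma\text{ encrypts a triple }(s,\tau,e)\text{ with }u=As+\tau h+e,\quad\|e\|_\infty\le n. \tag{5}$$

The matrix and the public key are part of the statement. The witness consists of the triple and the random bits of the encryption.

A *record* is a bit string $(u,\gamma,\pi)$ of the appropriate fixed length. It is *accepted* if the verifier accepts $\pi$ as a proof of (5). To generate a *random record*, draw $s$ and $\tau$ uniformly, draw $e$, and compute $u$, $\gamma$ and $\pi$ honestly. Here $e$ is sampled by a circuit of polynomial size, satisfies $\|e\|_\infty\le n$, and has a law within $2^{-n/2}$ in total variation of the law in (LWE). This is possible because a $\mathscr N(0,n)$ variable exceeds $n$ in modulus with probability at most $2\exp(-n/2)$.

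## 3. Hard instances: a lattice with decodable short vectors.

Let $C$ be an integer matrix with $k$ columns, let $a$ be an integer vector, and put

$$\mathscr Z=\{z\in\{0,1\}^k\mid Cz=a\}.$$

**PROPOSITION 3.1.** *For every integer $K\ge1$ there are integers $S\le d$, a subgroup $\Gamma\subset\mathbf Z^d$, a homomorphism $D:\mathbf Z^d\to\mathbf Z^k$ and a map $X:\{0,1\}^k\to\{0,1\}^d$ with the following properties.*

(i) *If $z\in\mathscr Z$, then $X(z)\in\Gamma$, $\|X(z)\|_1=S$ and $DX(z)=z$.*

(ii) *If $v\in\Gamma$ and $\|v\|_1\le KS$, then*

$$Dv=\sum_lc_lz^l,\qquad z^l\in\mathscr Z,\quad c_l\in\mathbf Z,\quad\sum_l|c_l|\le2K. \tag{6}$$

*The dimension $d$ is polynomial in $K$ and the length of $(C,a)$. So is the time needed to test membership in $\Gamma$, to evaluate $X$ and $D$, and to find the representation* (6).

COMMENT. Integer superpositions of assignments were studied in [9]. The device used below combines power sums of the values of an interpolating polynomial, Hankel reconstruction and a valuation. We recall it from the proof [18] that the closest vector problem is hard to approximate within a polynomial factor, and claim no novelty for it. We need the exact and efficiently computable identity (6), so we give a complete proof.

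### 3.1. *The construction.*

Put $R=2Kk$ and $J=kR^2+2R$, and choose a prime $q$ with $R^7<q\le2R^7$. The coordinates of $v\in\mathbf Z^d$ are written

$$v[p,w,i,b],\qquad p,w\in\mathbf F_q,\quad1\le i\le k,\quad b\in\{0,1\}.$$

Thus $d=2kq^2$. We set $S=kq$.

For $z\in\{0,1\}^k$, let $P_z\in\mathbf F_q[t]$ be the polynomial of degree less than $k$ with $P_z(i)=z_i$ for $i=1,\dots,k$. Define

$$X(z)[p,w,i,b]=\mathbf 1\{P_z(p)=w,\ z_i=b\}.$$

Let $\Gamma$ consist of the vectors $v$ which satisfy three conditions.

(a) For all $p,w$, the integer $c[p,w]=v[p,w,i,0]+v[p,w,i,1]$ does not depend on $i$, and $C\,v[p,w,\cdot,1]=c[p,w]\,a$.

(b) The vector $\sum_wv[p,w,\cdot,1]\in\mathbf Z^k$ does not depend on $p$.

(c) For all $i,b$ and $0\le j\le J$, the function

$$p\mapsto\sum_wv[p,w,i,b]\,(w-b)^j\in\mathbf F_q \tag{7}$$

is given by a polynomial of degree at most $jk$ which is divisible by $(t-i)^j$.

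These conditions define a subgroup. They can be checked in polynomial time, the last one by interpolation. Finally, put $Dv=\sum_wv[0,w,\cdot,1]$.

For $v=X(z)$ with $z\in\mathscr Z$, conditions (a) and (b) are immediate. The polynomial in (c) is $\mathbf 1\{z_i=b\}(P_z(t)-b)^j$, which has the required degree and divisor. This proves (i).

### 3.2. *Decoding.*

Call $p$ *light* if $\sum_{w,i,b}|v[p,w,i,b]|\le R$.

**LEMMA 3.1.** *If $v\in\Gamma$ and $\|v\|_1\le KS$, then there is a light $p$ such that*

$$v[p,w,i,0]\;v[p,w,i,1]=0\qquad\text{for all }w,i. \tag{8}$$

PROOF.

*Step 1.* Since $\|v\|_1\le qR/2$, at least $q/2$ points are light. Fix $i$ and integers $1\le r_0,r_1\le R$. Let $\Pi$ be the set of light $p$ for which the two sets

$$V_b(p)=\{w\mid v[p,w,i,b]\ne0\},\qquad b=0,1,$$

have sizes $r_0,r_1$ and intersect. We shall prove that $|\Pi|\le R^4$. It will follow that at most $kR^2R^4\le R^7/2<q/2$ light points violate (8), which proves the lemma.

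Suppose, to the contrary, that $|\Pi|>R^4$.

*Step 2.* Fix $b$. Write $r=r_b$, and let $m_j(t)$ be the polynomial representing (7). Define

$$G_b(t,Y)=\det\begin{pmatrix}m_0&m_1&\cdots&m_r\\ \vdots&&&\vdots\\ m_{r-1}&m_r&\cdots&m_{2r-1}\\ 1&Y-b&\cdots&(Y-b)^r\end{pmatrix}=\sum_{l=0}^rg_l(t)(Y-b)^l .$$

Each $g_l$ has degree at most $kr^2$. Let $H_j=(m_{j+l+l'})_{0\le l,l'<r}$. Then $g_r=\det H_0$, and its degree is at most $kr(r-1)$.

Take $p\in\Pi$. The $r$ nonzero weights in (7) have modulus at most $R<q$, so they are nonzero in $\mathbf F_q$. The value $g_r(p)$ is their product times a squared Vandermonde determinant. Hence $g_r(p)\ne0$.

Moreover,

$$G_b(p,w)=0\qquad\text{for }w\in V_b(p). \tag{9}$$

Indeed, all $r+1$ rows of the determinant then lie in the span of the $r$ vectors $\big((w'-b)^l\big)_{l=0}^r$, $w'\in V_b(p)$.

*Step 3.* By (7) and (9), the polynomials

$$\sum_{l=0}^rg_l\,m_{j+l},\qquad0\le j\le J-r,$$

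vanish on $\Pi$. Their degrees are at most $kR^2+kJ\le R^4$, where we used $k\le R/2$. So they vanish identically.

Let $T_b$ be the companion matrix of this recurrence, over $\mathbf F_q(t)$. Its eigenvalues are the elements $y-b$, where $y$ runs over the roots of $G_b(t,\cdot)$ in an algebraic closure. With $j_*=kR^2$, the recurrence gives $H_{j_*}=T_b^{j_*}H_0$; all indices involved are at most $J$. Therefore

$$T_b^{j_*}=H_{j_*}\operatorname{adj}(H_0)/g_r. \tag{10}$$

Let $\operatorname{ord}$ be the order of vanishing at $t=i$. Fix an extension of this valuation to the algebraic closure, the same for both values of $b$. By (c), the entries of $H_{j_*}$ have order at least $j_*$. Also $\operatorname{ord}g_r\le\deg g_r<j_*$. Thus every entry of the matrix (10) has positive order.

The same is then true of its eigenvalues, as one sees from a coordinate of least order in an eigenvector. Consequently,

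$$G_b(t,y)=0\quad\Longrightarrow\quad\operatorname{ord}(y-b)>0. \tag{11}$$

*Step 4.* The resultant of $G_0$ and $G_1$ with respect to $Y$ is a polynomial in $t$ of degree at most $2kR^3\le R^4$. By (9) it vanishes on $\Pi$, because $V_0(p)$ and $V_1(p)$ intersect. It is therefore zero.

The leading coefficients of $G_0$ and $G_1$ are nonzero, so the two polynomials have a common root $y$. By (11), both $y$ and $y-1$ have positive order. Then so does their difference 1, which is impossible. □

PROOF OF PROPOSITION 3.1(ii). Find a point $p$ as in Lemma 3.1 by trying all $q$ values. By (a) and (8), each entry of $v[p,w,\cdot,1]$ equals 0 or $c[p,w]$.

If $c[p,w]=0$, this vector is zero. Otherwise it equals $c[p,w]z^w$ with $z^w\in\{0,1\}^k$, and (a) gives $Cz^w=a$. By (b),

$$Dv=\sum_{w:\,c[p,w]\ne0}c[p,w]\,z^w .$$

Since $p$ is light, $k\sum_w|c[p,w]|\le R=2Kk$. □

## 4. Lower bound.

PROOF OF THEOREM 1.1.

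*Step 1. The distribution.* Fix the public data and write the verifier as a circuit of NAND gates whose input is a record. Introduce a binary variable for every wire. A gate with inputs $z_1,z_2$ and output $z_3$ is expressed by

$$z_1+z_2+2z_3-z_4=2,$$

where $z_4$ is an additional binary variable. Require also that the output wire equal 1.

We obtain a system $Cz=a$ of polynomial size whose binary solutions correspond to the accepted records. Reading off the binary digits of $u$ defines a homomorphism $U:\mathbf Z^k\to\mathbf Z_Q^m$ with $Uz=u$.

Apply Proposition 3.1 with $K=n^2$. Let $\mu$ be the law of $X(z)$, where $z$ is obtained from a random record. The dimension and the size of the sampling circuit are at most $n^\alpha$, for an absolute constant $\alpha\ge1$.

Given a large $d$, take $n=\lfloor d^{1/\alpha}\rfloor$ and pad $X$ and $\Gamma$ with zero coordinates up to dimension $d$. Set $\kappa=1/(2\alpha)$. For large $d$,

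$$d^\kappa\le n/9,\qquad\sigma\ge\exp(-n/2). \tag{12}$$

The cost of the method is polynomial in $n$.

*Step 2. The function.* Suppose that $A$ is regular. Put $W=nS\le d^2$ and

$$g(v)=\mathbf 1_\Gamma(v)\;\Phi(UDv)\prod_{j=1}^d\big(1-|v_j|/W\big)_+,\qquad v\in\mathbf Z^d. \tag{13}$$

Every factor is positive definite. Hence so is $g$, and $g(0)=1$.

Let $\beta(x)=\prod_j\beta_0(x_j)$, where $\beta_0$ is the cubic spline

$$\beta_0(t)=\begin{cases}1-24t^2+48|t|^3,&|t|\le1/4,\\ 2(1-2|t|)_+^3,&|t|>1/4.\end{cases}$$

The function $\beta$ is the autocorrelation of a product $\phi$ of triangular functions. Define

$$f(x)=\sum_{v\in\mathbf Z^d}g(v)\beta(x-v). \tag{14}$$

At most one term of this sum is nonzero, and $f$ vanishes outside $[-W,W]^d$.

The function $f$ is real, even and continuous. For points $x_l$ and reals $\lambda_l$, put $\psi(y)=\sum_l\lambda_l\phi(y-x_l)$. Then

$$\sum_{l,l'}\lambda_l\lambda_{l'}f(x_l-x_{l'})=\int_{[0,1]^d}\sum_{v,v'}g(v-v')\psi(y+v)\psi(y+v')\,dy\ge0 .$$

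By Bochner's theorem, $f$ is the characteristic function of a probability measure $F$. Near the origin $f$ equals the twice differentiable function $\beta$, so

$$\int|\omega|^2F(d\omega)=-d\,\beta_0''(0)=48d. \tag{15}$$

Thus $f\in\mathscr B_d(7\sqrt d)$.

If $x=X(z)$ comes from a random record with label $\tau$, then (4) gives $f(x)=(-1)^\tau\Delta(e)(1-1/W)^S$. Since $\Delta(e)\ge1-8n^3/Q$,

$$1-2/n\le(-1)^\tau f(x)\le1. \tag{16}$$

*Step 3. Answering the queries.* Let $f^\circ$ be obtained from (14) by dropping the terms with $\|v\|_1>KS$. For those terms the product in (13) is at most $\exp(-KS/W)$. Hence

$$\|f-f^\circ\|_\infty\le\exp(-n). \tag{17}$$

The following routine uses only the public data and access to decryption.

ALGORITHM 4.1. Given a rational point $x$:

1. Let $v$ be a nearest integer point. If $v\notin\Gamma$ or $\|v\|_1>KS$, return 0.

2. Compute the representation (6). Each $z^l$ contains an accepted record $(u_l,\gamma_l,\pi_l)$.

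3. Decrypt each $\gamma_l$. Check that the result is a triple $(s_l,\tau_l,e_l)$ with $u_l=As_l+\tau_lh+e_l$ and $\|e_l\|_\infty\le n$. If not, declare *failure* and return 0.

4. Return
$$\beta(x-v)\,(-1)^{\sum_lc_l\tau_l}\,\Delta\Big(\sum_lc_le_l\Big)\prod_j\big(1-|v_j|/W\big)_+ .$$

The routine runs in polynomial time. If $A$ is regular and there is no failure, it returns exactly $f^\circ(x)$. Indeed,

$$UDv=\sum_lc_lu_l=A\sum_lc_ls_l+\Big(\sum_lc_l\tau_l\Big)h+\sum_lc_le_l .$$

The last sum has uniform norm at most $2Kn=2n^3\le Q/8$, so (4) applies.

Since there are no decryption errors, a failure exhibits a false statement (5) together with an accepted proof.

*Step 4. The label cannot be predicted.* We may assume that $|\hat f|\le1$, since truncation does not increase the risk. Consider the following experiment.

Draw the public data and give the method the circuit which samples $\mu$. Run it with observations of $f$, taking $f=0$ if $A$ is not regular. After it stops, draw a random *test record*, with label $\tau$ and encoding $x=X(z)$. Output 1 with probability $\big(1+(-1)^\tau\hat f(x)\big)/2$.

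We modify the experiment four times. Each modification changes the probability of the output 1 by a negligible amount.

(a) *Answer the queries by Algorithm 4.1, adding the normal noise.* By (12) and (17), replacing $f$ with $f^\circ$ changes the law of the observations by at most $N\exp(-n/2)$ in total variation. The matrix $A$ is irregular with probability at most $2^{-n}$. The digits of the noise which the method reads can be simulated in polynomial time with total error $2^{-n}$.

It remains to bound the probability of failure. Given a reference string, an adversary can draw $A$ and both keys, run the modified experiment, and output the statement and proof which cause the first failure. By the soundness in (P), failure has negligible probability.

From now on the whole experiment is carried out by a circuit of polynomial size.

(b) *Produce the reference string and the proof in the test record by the simulator of* (P). The test statement is true, and a distinguisher can generate everything else, including the secret key. So the change is negligible. The vector $z$, and hence $X(z)$, is computed from the test record by running the verifier, whether or not it accepts.

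(c) *In the test record, encrypt a string of zeros instead of $(s,\tau,e)$.* After (b), the random bits of this encryption are used nowhere else. All decryptions take place before the test record is drawn, because $\hat f$ is evaluated without observations. So the change is negligible by (E).

(d) *In the test record, replace $As+e$ with a uniform vector.* After (c), the vectors $s$ and $e$ enter only through $As+e$. So the change is negligible by (LWE).

In the final experiment $u$ is uniform and independent of $\tau$, and nothing else given to the method depends on $\tau$. The output is 1 with probability $1/2$. Consequently, in the original experiment,

$$\varepsilon_n=\big|E\{(-1)^\tau\hat f(x)\mid A\text{ regular}\}\big|\quad\text{is negligible.} \tag{18}$$

Several dimensions $d$ correspond to the same $n$. The bound is uniform over them, since a circuit family may use the worst one for each $n$.

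*Step 5. The risk.* Conditionally on regular $A$, (16) and (18) give

$$E(\hat f(x)-f(x))^2\ge Ef^2(x)-2E\hat f(x)f(x)\ge\Big(1-\frac2n\Big)^2-2\Big(\varepsilon_n+\frac2n\Big).$$

For large $n$ the right-hand side is at least $1-9/n$, and hence at least $1-d^{-\kappa}$ by (12). The left-hand side is the average risk over public data with regular $A$. Some choice of these data therefore satisfies (3). □

COMMENT. The reduction has polynomial overhead, and its statistical errors are exponentially small in $n$ per observation. Suppose that, for some $c>0$, (LWE), (P) and (E) hold against circuits of size $\exp(n^c)$ with advantage at most $\exp(-n^c)$. Then the same proof gives (3) for all methods of cost at most $\exp(d^{\kappa'})$, for some $\kappa'>0$.

The result has limits. It is conditional, the exponent $\kappa$ is small, and a gap remains between $\exp(d^{\kappa'})$ and the cost $\exp(O(d\ln d))$ of aggregation. It concerns the worst case over $\mu$, and says nothing about a particular regular design. Because of (17), it does not cover observations of unlimited precision.

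## 5. Applications: finite sums and functions of one variable.

Throughout this section (LWE) is assumed.

### 5.1. *Finite sums.*

We use Maurey's sampling argument [20]. In [13] it makes the estimator sparse; here it is applied to the unknown function.

**THEOREM 5.1.** *Let $\sigma$ be as in Theorem 1.1, and let a method of cost polynomial in $d$ make at most $N$ observations. For all large $d$ and every $M$, there are $\mu$ as in Theorem 1.1 and a function*

$$f_M(x)=\frac1M\sum_{l=1}^M\cos(\omega_l^Tx)$$

*in $\mathscr B_d(7d)$ on which the risk of the method is at least*

$$1-5d^{-\kappa}-2\sqrt{\frac N{\sigma^2M}} .$$

PROOF. Truncate $\hat f$ to $[-1,1]$, and take $f,\mu$ from Theorem 1.1. Draw $\omega_1,\dots,\omega_M$ independently from $F$. At each fixed $x$, the variable $f_M(x)$ has mean $f(x)$ and variance at most $1/M$.

Let $P$ and $P_M$ be the laws of the run of the method under $f$ and under $f_M$. By the chain rule,

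$$\mathrm{KL}(P\,\|\,P_M)=\frac1{2\sigma^2}E_P\sum_t\big(f(x_t)-f_M(x_t)\big)^2 .$$

Under $P$ the points $x_t$ are independent of the frequencies. So the mean of this divergence is at most $N/(2\sigma^2M)$. By Pinsker's inequality, the mean total variation distance is at most $\frac12\sqrt{N/(\sigma^2M)}$.

Under $P$ the estimator is also independent of the frequencies. By Jensen's inequality, the mean of $\|\hat f-f_M\|_{2,\mu}^2$ is then at least $1-d^{-\kappa}$. This loss lies in $[0,4]$, so passing from $P$ to $P_M$ costs at most $2\sqrt{N/(\sigma^2M)}$.

Finally, (15) and Markov's inequality show that $f_M\notin\mathscr B_d(7d)$ with probability at most $1/d$. Discarding this event costs at most $4/d\le4d^{-\kappa}$. □

*Networks with one hidden layer.* Suppose that the design is confined to the ball $|x|\le\rho$, where $\rho\ge\sqrt d$. On this ball, Taylor's formula gives

$$\cos(\omega^Tx)=1-|\omega|^2\int_0^\rho\cos(|\omega|b)\big[(\theta^Tx-b)_++(-\theta^Tx-b)_+\big]\,db,\qquad\theta=\omega/|\omega| .$$

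By (15), $f-1$ is a signed mixture of the units $(\theta^Tx-b)_+$, of total weight at most $96d\rho$. Each unit is bounded by $\rho$ on the ball. Sampling $M$ units gives a network with the same bound on its total outer weight. It has mean $f$ and pointwise variance at most $(96d\rho^2)^2/M$.

Now let $M/\big(d^2\rho^4(1+N/\sigma^2)\big)\to\infty$. Then the mean total variation distance between the two runs tends to zero, as above, and so does the mean squared $L_2(\mu)$ distance between the network and $f$. Hence every method of polynomial cost has risk at least $1-o(1)$ on some such network.

### 5.2. *Periodic functions of one variable.*

**THEOREM 5.2.** *Fix $\sigma\in(0,1]$. Consider any method whose cost is polynomial in $\ln\Omega$ and in the size of the circuit which samples $\mu$. Its worst-case risk, over the 1-periodic functions in $\mathscr B_1(\Omega)$ and over distributions $\mu$ on $[0,1]$, is at least $1-o(1)$ as $\Omega\to\infty$.*

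PROOF. Put $d=\lfloor\sqrt{\ln\Omega}\rfloor$, $L=2d^2$ and $B=2d^4$. For a function $f$ of the form (14), let

$$\tilde f(x)=\sum_{l\in\mathbf Z^d}f(x+Ll).$$

The Fourier coefficients of $\tilde f$ are positive multiples of values of the Fourier transform of $f$, so they are nonnegative. Near the origin $\tilde f=\beta$. Thus $\tilde f$ is a characteristic function satisfying (15). In particular it is Lipschitz with constant $7\sqrt d$.

Define

$$f_1(\theta)=\tilde f\big(L\theta,\ LB\theta,\ \dots,\ LB^{d-1}\theta\big),\qquad\theta\in\mathbf R .$$

This is a 1-periodic characteristic function. Its root mean square frequency is at most $7dLB^d$, which is less than $\Omega$ for large $\Omega$. An observation of $f_1$ is obtained from one observation of $f$, by reducing the argument modulo $L$.

For $x\in\{0,1\}^d$ put $\theta(x)=L^{-1}\sum_jx_jB^{1-j}\in[0,1]$. Since $L$ divides $B$, the number $LB^{j-1}\theta(x)$ is within $2/B$ of $x_j$ modulo $L$. Therefore

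$$|f_1(\theta(x))-f(x)|\le14d/B .$$

Run the given method on $f_1$ and on the image of $\mu$ under $\theta$. If its output is $\hat f_1$, set $\hat f(x)=\hat f_1(\theta(x))$. This is a method of cost polynomial in $d$, and the two errors differ in norm by at most $14d/B$. The claim follows from Theorem 1.1, whose proof supplies a hard function of the form (14). □

## REFERENCES

[1] AHARONOV, D. and REGEV, O. (2005). Lattice problems in NP ∩ coNP. *J. ACM* **52** 749–765.

[2] AKAVIA, A., GOLDWASSER, S. and SAFRA, S. (2003). Proving hard-core predicates using list decoding. In *Proc. 44th FOCS*.

[3] ANGLUIN, D. and KHARITONOV, M. (1995). When won't membership queries help? *J. Comput. System Sci.* **50** 336–355.

[4] BARRON, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[5] BRAKERSKI, Z., LANGLOIS, A., PEIKERT, C., REGEV, O. and STEHLÉ, D. (2013). Classical hardness of learning with errors. In *Proc. 45th STOC*.

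[6] CHEN, S., GOLLAKOTA, A., KLIVANS, A. and MEKA, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. In *Advances in Neural Information Processing Systems* **35**.

[7] CHEN, S., KLIVANS, A. and MEKA, R. (2021). Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

[8] DIAKONIKOLAS, I., KANE, D., KONTONIS, V., TZAMOS, C. and ZARIFIS, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

[9] DINUR, I., KINDLER, G., RAZ, R. and SAFRA, S. (2003). Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* **23** 205–243.

[10] FELDMAN, V. (2009). On the power of membership queries in agnostic learning. *J. Mach. Learn. Res.* **10** 163–182.

[11] GOLDREICH, O. and LEVIN, L. (1989). A hard-core predicate for all one-way functions. In *Proc. 21st STOC*.

[12] JONES, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

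[13] JUDITSKY, A. and NEMIROVSKI, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* **28** 681–712.

[14] KLIVANS, A. and SHERSTOV, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *J. Comput. System Sci.* **75** 2–12.

[15] KUSHILEVITZ, E. and MANSOUR, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* **22** 1331–1348.

[16] LIU, A. (2025). Provably extracting the features from a general superposition. arXiv:2512.15987.

[17] NAOR, M. and YUNG, M. (1990). Public-key cryptosystems provably secure against chosen ciphertext attacks. In *Proc. 22nd STOC*.

[18] OPENAI (2026). Preprint on the polynomial-factor hardness of the closest vector problem. (Cited from memory, for attribution only.)

[19] PEIKERT, C. and SHIEHIAN, S. (2019). Noninteractive zero knowledge for NP from (plain) learning with errors. In *Advances in Cryptology, CRYPTO 2019*.

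[20] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle*. École Polytechnique, Palaiseau.

[21] REGEV, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**, Article 34.

[22] SONG, M. J., ZADIK, I. and BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems* **34**.
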